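# Link-Free Exploration without a Density for Generalized Low-Rank Matrix Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized low-rank matrix bandits, the exploration stage of Kang, Hsieh and Lee estimates the direction of a rank-$r$ matrix without using the link function. It relies on Stein's identity, so it needs a sampling density on the arm set. For $d\times d$ matrices its squared error after $T_1$ rounds is $\tilde O(Mdr/T_1)$, where $M$ is the second moment of the score. We ask whether the density and the constant $M$ are the price of ignoring the link.

For estimators that average the reward times a weight, they essentially are. Every such estimator that is valid for all links and parameters comes from the gradient of a function of bounded variation. The least second moment of its weight is exactly the squared Cheeger constant of the arm set.

For general estimators they are not. We attain the same rate in polynomial time under a weaker assumption, which already holds on a nondegenerate two-dimensional surface of arms. On rank-one arms, where no weighted average recovers the direction for $r\ge2$, the rate is $\tilde O(d^3r/T_1)$, and this is optimal among fixed designs even with a known link. On every convex arm set, a closed-form estimator matches the least-squares rate to leading order. The resulting constants are smaller than any score constant by a factor of order $d$ on the nuclear-norm ball and $d^2$ on the entrywise $\ell_1$ ball.

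## 1 Introduction

Low-rank matrix bandits model repeated decisions about pairs, such as a user and an item. At round $t$ the agent selects a matrix $X_t$ from an arm set $\mathcal X$ and observes $y_t=\mu(\langle X_t,\Theta^*\rangle)+\eta_t$, where $\Theta^*$ has rank $r$. Following Jun et al. [11], many efficient algorithms first estimate the singular subspaces of $\Theta^*$ and then run a nearly low-dimensional bandit.

In G-ESTT and G-ESTS, Kang, Hsieh and Lee [12] base the first stage on Stein's identity
$$\mathbb E[y\,S(X)]=\mu^*\Theta^*,$$
where $S$ is the score of the sampling density and $\mu^*$ is the average slope of the link. The estimator is therefore *link-free*: it never evaluates $\mu$. In exchange, its error and the regret depend on a bound $M$ on the second moment of $S$.

This exchange can be expensive. The arms that motivate the model are sums of a few outer products, and such arms carry no density. Even on convex arm sets, $M$ can far exceed the corresponding constant for least squares. We ask how much of this cost is necessary. Our contributions are as follows.

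**1)** We classify the weights $S$ that satisfy the identity above and find their least second moment exactly. Obstructions remain when the identity is required only at rank $r$ (Section 4.1).

**2)** We replace the score by a *probe*, whose weight may depend on a trial direction although the sampling distribution does not. Every probe yields the Stein rate, at all sample sizes (Section 4.2).

**3)** We construct probes from surfaces and ellipses inside the arm set. They give the optimal rate on rank-one arms, up to a logarithm (Section 4.3).

**4)** On every convex arm set, three batches of ellipses give a closed-form link-free estimator. Its leading error term is the one that [9] obtains for a known linear link (Section 4.4).

**Notations:** We assume $d_1,d_2\ge2$, and write $d=\max\{d_1,d_2\}$ and $p=d_1d_2$. Matrices are identified with vectors in $\mathbb R^p$ when convenient, and a *unit* matrix has Frobenius norm one. We write $\sin(\Delta,\Theta)$ for the sine of the angle between two matrices, and $\operatorname{dist}(\Delta,\Theta)=\min_\pm\|\Delta\pm\Theta\|_F$. The letters $c,C$ denote positive universal constants.

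## 2 Related Work

Link-free estimation by a weighted average goes back to Brillinger [3] and to average-derivative estimators [19]. Eaton [5] showed that linear conditional means in every direction force a spherical design. Theorem 4.1 is an analogue for arbitrary weights. Yang et al. [22] used scores for sparse and low-rank index models, and the method entered bandits through [12, 13].

The closest recent result is by Liu, Kang and Lee [15]. They allow dependent entries and prove squared error $\tilde O(rw/T_1)$, where $w$ bounds $\|\mathbb ESS^\top\|_{\rm op}$ and $\|\mathbb ES^\top S\|_{\rm op}$. They too require a density. The least value of $\mathbb E\|S\|_F^2$ over scores on a convex body is four times its first Dirichlet eigenvalue. That eigenvalue is determined by volume, up to constants, for unitarily invariant norms [8] and for every convex body in a suitable position [4]. Our estimators go below this volume barrier.

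LowPopArt [9] and GL-LowPopArt [14] need no density, but they use the link. Cancelling an unknown link by matching observations is a classical idea in semiparametric estimation [1].

Algorithm 1 combines the quasi-additive perceptron [7], matrix exponentiated updates [21], Minsker's truncation [16] and restarts [10]. Lemma C.1 is the planar case of the spherical gradient identity [6]. To our knowledge, the classification, the probes and the resulting rates are new.

## 3 Preliminaries

The arm set $\mathcal X\subset\mathbb R^{d_1\times d_2}$ is compact and fixed. The parameter $\Theta^*\neq0$ has rank at most $r\le\min\{d_1,d_2\}$, and $\Theta^\circ=\Theta^*/\|\Theta^*\|_F$. Given the arm, the noise is centered, $\sigma_0$-sub-Gaussian, and independent of the past and of the agent's randomness. A *link* is a $C^1$ function with positive derivative.

**Assumption 3.1.** On the interval spanned by $\{\langle X,\Theta^*\rangle:X\in\mathcal X\}$, the unknown link satisfies $0<c_\mu\le\mu'\le k_\mu$ and $|\mu|\le S_f$. We put $\sigma^2=\sigma_0^2+S_f^2$.

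The next definition isolates the property of the score that is used in [12].

**Definition 3.2.** A *link-free formula of rank $r$* is a random pair $(X,S)$ with $X\in\mathcal X$ and $M(S):=\mathbb E\|S\|_F^2/p<\infty$ that has the following property. For every nonzero $\Theta$ of rank at most $r$ and every link $\mu$, the matrix $\mathbb E[\mu(\langle X,\Theta\rangle)S]$ is a multiple of $\Theta$, and it equals $\Theta$ for the identity link. The formula is *unrestricted* if this holds at all ranks.

A score satisfying Stein's identity is an unrestricted formula, and $M(S)$ is at most the constant $M$ of [12].

**Definition 3.3.** A *probe with constant $M$* is a random arm $X\in\mathcal X$ together with jointly measurable random weights $W(\Delta)\in\mathbb R^{d_1\times d_2}$, indexed by unit matrices $\Delta$, such that:

- **(P1)** $\langle W(\Delta),\Delta\rangle=0$.
- **(P2)** For every $\Theta\ne0$ and every link with $\mu'\ge c_\mu$ on the interval spanned by $\langle\mathcal X,\Theta\rangle$,
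$$\mathbb E\big[\mu(\langle X,\Theta\rangle)\langle W(\Delta),\Theta\rangle\big]\ge c_\mu\|\Theta\|_F^2\sin^2(\Delta,\Theta).$$
- **(P3)** $\mathbb E\langle W(\Delta),\Gamma\rangle^2\le M\|\Gamma\|_F^2$ for every $\Gamma$.

A score whose Fisher information matrix is at most $MI_p$, as assumed in [15], gives the probe $W(\Delta)=S-\langle S,\Delta\rangle\Delta$.

As in [12, 16], we use the dilation $\mathcal H(G)=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$ and the function $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$, applied spectrally. It satisfies
$$e^{\pm\psi(x)}\le1\pm x+x^2/2.\tag{1}$$

## 4 Main Results

### 4.1 Limits of Link-Free Formulas

Let $h(\mathcal X)$ be the infimum of $\operatorname{Per}(\Omega)/\operatorname{vol}(\Omega)$ over bounded sets $\Omega\subset\mathbb R^p$ of positive volume and finite perimeter such that $\nabla 1_\Omega$ is supported in $\mathcal X$. It is infinite if no such set exists. For a convex body it is the usual Cheeger constant.

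**Theorem 4.1** (Classification). *A pair $(X,S)$ with $X\in\mathcal X$ and $M(S)<\infty$ is an unrestricted link-free formula if and only if*
$$\mathbb E[S\,1\{X\in\cdot\}]=-\nabla u$$
*for a compactly supported function $u$ of bounded variation with $\int u=1$. Over all such formulas,*
$$\inf M(S)=\frac{h(\mathcal X)^2}{p}\ge4\operatorname{vol}(\operatorname{conv}\mathcal X)^{-2/p}.$$

Thus every unrestricted formula is an integration by parts in all $p$ dimensions. Low rank relaxes this only partly.

**Corollary 4.2.** *Suppose that $\mathcal X$ carries a link-free formula $(X,S)$ of rank $r$.*

*(a) The Hausdorff dimension of $\mathcal X$ is at least $rd-1$.*

*(b) Some arm has rank at least $r$.*

*(c) If $\mathcal X$ lies in the entrywise $\ell_1$ unit ball, then $M(S)\ge pd/8$.*

The proofs are in Appendix A. Part (b) concerns the full direction of $\Theta^*$. For outer products of rotation-invariant factors, the subspaces alone can be read from $\mathbb E[yX]$ by symmetry.

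**Remark.** It is suggested in [12] that a suitable design exists whenever the convex hull of $\mathcal X$ contains a ball. By (a), the vertices of a cube are a counterexample. In fact, no link-free estimator is consistent on a finite arm set. If the indices $\langle X,\Theta^*\rangle$ are distinct, every nearby parameter orders the arms in the same way, so another link reproduces all the mean rewards.

### 4.2 Stage 1 from a Probe

By (P1) and (P2), $yW(\Delta)$ is orthogonal to a trial direction $\Delta$ and, on average, positively correlated with $\Theta^*$. This is the information a perceptron needs. The trial directions are chosen after sampling, so the arms remain i.i.d., as in [12].

> **Algorithm 1: Estimation from a probe**
>
> **Input:** a probe with constant $M$; $T_1,r,\sigma,\delta$; a number $0<s\le c_\mu\|\Theta^*\|_F$.
>
> 1. Draw $T_1$ independent copies $(X_t,W_t)$ of the probe, pull each $X_t$, and record $y_t$.
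> 2. Set $\widehat\Theta_0=0$, $\ell=\log(d_1+d_2+2)+2\log(T_1/\delta)$ and $n_0=\lceil2^{21}\sigma^2Mdr\ell/s^2\rceil$.
> 3. For $j=0,1,\dots$, while $n_j=4^jn_0$ unused samples remain:
>    - Set $R=\sqrt{2r}\,2^{-j}$, $\nu=sR/(2^{11}\sigma^2Mdr)$ and $L=0$. Define the linear map $\mathcal L(G)=\mathcal H\big(\operatorname{diag}(G,\langle G,\widehat\Theta_j\rangle/R)\big)$, with adjoint $\mathcal L^*$.
>    - For each of the next $n_j$ samples, let $\Delta_t$ be $\mathcal L^*(e^L)$ normalized to unit norm, or a fixed unit matrix if it vanishes. Update $L\leftarrow L+\psi\big(\nu\mathcal L(y_tW_t(\Delta_t))\big)$.
>    - Find a unit $\bar\Delta$ maximizing $\sum_t\langle\Delta_t,\bar\Delta\rangle^2$ over this epoch. Let $\widehat\Theta_{j+1}$ be its best rank-$r$ approximation.
> 4. Return the last estimate $\widehat\Theta$.

**Theorem 4.3** (Error bound). *Under Assumption 3.1, for every $T_1\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
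$$\operatorname{dist}(\widehat\Theta,\Theta^\circ)^2\le\frac{C\sigma^2Mdr\,\ell}{s^2\,T_1}.$$

The proof is in Appendix B. When $s\asymp c_\mu\|\Theta^*\|_F$, this is the normalized bound of [12, Theorem 4.1], with $c_\mu$ in place of $\mu^*$. The proof uses neither $k_\mu$ nor any reward moment beyond the second. Each sample costs one evaluation of $W$ and two eigendecompositions of size $O(d)$.

### 4.3 Probes without a Density

Call a random vector $x$ *$(\lambda,\chi)$-spread* if, for every unit vector $v$,
$$\mathbb E\langle x,v\rangle^2\le\lambda\qquad\text{and}\qquad\mathbb E|\langle x,v\rangle|\ge\chi\sqrt\lambda .$$
A fourth-moment computation shows that a uniform point of $\{\pm n^{-1/2}\}^n$ is $(1/n,1/\sqrt3)$-spread.

**Theorem 4.4** (Existence of probes).

*(a) Surfaces. Let $\varphi:[0,1]^2\to\mathcal X$ be $C^2$. Suppose that for every linearly independent pair $\Delta,\Theta$, the Jacobian determinant of $(\langle\varphi,\Delta\rangle,\langle\varphi,\Theta\rangle)$ is not identically zero. Then the image of $\varphi$ carries a probe with $M<\infty$.*

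*(b) Convex sets. Let $\mathcal X$ be convex, and let $X,X'$ be i.i.d. arms such that $X-X'$ is $(\lambda,\chi)$-spread. Then there is a probe with $M=64/(\chi^8\lambda)$.*

*(c) Outer products. Suppose that $\mathcal X\supseteq\{xz^\top:x\in K_1,\ z\in K_2\}$. Here each $K_i$ is convex and origin-symmetric, and carries a symmetric $(\lambda_i,\chi)$-spread distribution. Then there is a probe with $M=512/(\chi^{16}\lambda_1\lambda_2)$.*

The probes are given explicitly in Appendix C. In (b) and (c) we sample a point on a random ellipse contained in $\mathcal X$. Whatever $\Delta$ turns out to be, the ellipse has a diameter orthogonal to it, and we estimate the slope of the reward along that diameter.

Surfaces as in (a) exist for every $p$. For example, let $\varphi_i(\xi)=\xi_1^i\xi_2^{i^2}$ for $1\le i\le p$. Each minor $\Delta_i\Theta_j-\Delta_j\Theta_i$ then multiplies a different monomial in the Jacobian, with coefficient $ij(j-i)\neq0$. So two dimensions suffice for the parametric rate, whereas formulas need $rd-1$.

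Taking $K_1,K_2$ to be Euclidean unit balls in (c) gives $M=O(p)$ and squared error $\tilde O(pdr/T_1)$. A standard argument, given in Appendix E, shows that this is optimal up to a logarithm at a constant noise level.

**Proposition 4.5.** *Suppose that all arms have $\|X\|_F\le1$, the link is the identity, and the noise is $N(0,\sigma_0^2)$. For every i.i.d. design and every estimator, some unit $\Theta^*$ of rank at most $r$ satisfies*
$$\mathbb E\operatorname{dist}(\widehat\Theta,\Theta^*)^2\ge c\min\{1,\sigma_0^2\,pdr/T_1\}.$$

### 4.4 Stage 1 on an Arbitrary Convex Arm Set

Good designs need not be spread with a constant $\chi$. Sampling single entries is an example. A little adaptivity removes this condition.

Let $\mathcal X$ be convex, and fix pairs of arms $(X_i^+,X_i^-)$ for $1\le i\le m$. Put
$$B_i=\frac{X_i^+-X_i^-}{4},\qquad b_i=\operatorname{vec}(B_i),\qquad \Sigma=\frac1m\sum_ib_ib_i^\top,\qquad \omega=\max_i|\langle B_i,\Theta^*\rangle|,$$
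and assume $\Sigma\succ0$.

A *sweep with anchor $j$* pulls, for each $i$, the arm
$$\tfrac14(X_j^++X_j^-+X_i^++X_i^-)+B_j\cos\phi+B_i\sin\phi$$
at $n$ independent uniform angles $\phi$. This is a convex combination of four arms. The sweep returns the averages $\hat\alpha_i$ of $2y\cos\phi$ and $\hat\beta_i$ of $2y\sin\phi$. Both have the same unknown slope as a factor in their means, so the slope can be cancelled.

> **Algorithm 2: Reward-weighted least squares**
>
> **Input:** the pairs $(X_i^+,X_i^-)$ and $n=\lfloor T_1/(4m)\rfloor$.
>
> 1. Pull each $X_i^\pm$ $n$ times. Let $j$ index the pair with the largest absolute gap between sample means.
> 2. Sweep with anchor $j$. Let $j'$ maximize $|\hat\beta_i/\hat\alpha_i|$.
> 3. Sweep with anchor $j'$, and return
> $$\operatorname{vec}(\widehat\Theta)=\Big(\sum_i\hat\alpha_ib_ib_i^\top\Big)^{-1}\sum_i\hat\beta_ib_i .$$

For a positive semidefinite $p\times p$ matrix $\Gamma$, let
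$$\mathsf w(\Gamma)=\max\{\|\mathbb EZZ^\top\|_{\rm op},\|\mathbb EZ^\top Z\|_{\rm op}\},$$
where $\operatorname{vec}(Z)$ has second moment matrix $\Gamma$. This function is monotone in $\Gamma$, and $\mathsf w(\Sigma^{-1})$ is the design criterion of [9].

**Theorem 4.6** (Least-squares rate with an unknown link). *Let Assumption 3.1 hold, let $\ell'=\log(2md/\delta)$, and suppose that $T_1\ge Cm\sigma^2k_\mu^2\ell'/(c_\mu^4\omega^2)$. With probability at least $1-\delta$, the scalar $a=\langle B_{j'},\Theta^*\rangle$ is nonzero and*
$$\|a\widehat\Theta-\Theta^*\|_{\rm op}\le\frac{C\sigma}{c_\mu}\sqrt{\frac{\mathsf w(\Sigma^{-1})\,\ell'}{T_1}}+\frac{C\sigma^2m\,\ell'}{c_\mu^2\,\omega\sqrt{\lambda_{\min}(\Sigma)}\;T_1}.$$

The proof is in Appendix D. Truncating to rank $r$ gives a Frobenius bound that is larger by at most $2\sqrt{2r}$.

This criterion is never worse than that of a formula, up to a constant. Indeed, a formula of any rank has $\mathbb ES=0$ and $\mathbb E[\operatorname{vec}(S)\operatorname{vec}(X)^\top]=I_p$. Hence $\operatorname{Cov}(S)\succeq\operatorname{Cov}(X)^{-1}$. Sufficiently many i.i.d. pairs from the law of $X$ give $\Sigma\succeq\operatorname{Cov}(X)/16$, and then $\mathsf w(\Sigma^{-1})\le16\,\mathsf w(\operatorname{Cov}S)$.

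### 4.5 Overall Regret

Stage 2 of G-ESTT needs a bound $S_\perp$ on $\|\widehat U_\perp^\top\Theta^*\widehat V_\perp\|_F$. Let $k=(d_1+d_2)r-r^2$, and let $D_{rr}$ be the least nonzero singular value of $\Theta^*$. In the next statement, link and noise parameters are treated as constants.

**Corollary 4.7.** *Run Algorithm 1 in Stage 1, with $s\asymp c_\mu\|\Theta^*\|_F$ and $T_1=\min\{T,\lceil\sqrt{MdrT/D_{rr}}\rceil\}$. Suppose that Stage 2 has regret $\tilde O(k\sqrt T+TS_\perp)$ with high probability, the guarantee stated in [12, Theorem C.1]. Then, with high probability,*
$$Regret_T=\tilde O\Big(\sqrt{MdrT/D_{rr}}+k\sqrt T\Big),$$
*where $M$ is the probe constant.*

*Proof.* Let $\Xi=\Theta^*\mp\|\Theta^*\|_F\widehat\Theta$, with the better sign. We have $\widehat U_\perp^\top\widehat\Theta=0$, $\widehat\Theta\widehat V_\perp=0$ and $\Theta^*=\Theta^*(\Theta^*)^+\Theta^*$. Therefore
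$$\widehat U_\perp^\top\Theta^*\widehat V_\perp=\widehat U_\perp^\top\Xi\,(\Theta^*)^+\,\Xi\,\widehat V_\perp .$$
Theorem 4.3 allows $S_\perp=\tilde O(Mdr/(T_1D_{rr}))$, and Stage 1 costs at most $2S_fT_1$. ∎

This extends G-ESTT to outer-product arms. Its second stage still uses the link, and we do not claim a better regret exponent than likelihood-based methods.

## 5 Examples

The table compares the orders of the constants that play the role of $M$, for $d_1=d_2=d$ and $r\ge2$. The last column refers to Theorem 4.4(c), except in the $\ell_1$ row. There it is the leading constant $\mathsf w(\Sigma^{-1})/d=4d^2$ of Theorem 4.6 for the pairs $\pm e_ie_j^\top$.

| Arm set | Any score or unrestricted formula | Any formula of rank $r$ | This paper |
|---|---|---|---|
| Frobenius unit ball | $\gtrsim d^2$ | $\gtrsim d^2$ | $d^2$ |
| Nuclear unit ball | $\gtrsim d^3$ | $\gtrsim d^2$ | $d^2$ |
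| Entrywise $\ell_1$ unit ball | $\gtrsim d^4$ | $\gtrsim d^3$ | $d^2$ |
| Outer products of unit balls | none exists | none exists | $d^2$ |

The first column of bounds follows from Theorem 4.1. For the three balls, $\operatorname{vol}^{1/p}$ has order $d^{-1}$, $d^{-3/2}$ and $d^{-2}$, where the middle value is [8, Eq. (14)]. The second column follows from Corollary 4.2 and from $\operatorname{Cov}(S)\succeq\operatorname{Cov}(X)^{-1}$.

## 6 Conclusion

The volume barrier of Stein's method applies to every unrestricted link-free formula, but not to link-free estimation itself. Integration by parts in two dimensions is enough, and it gives least-squares rates.

Our estimators need a lower bound on the slope of the link, whereas Stein's needs only a nonzero average slope. Algorithm 1 also takes $r$ and a lower bound on the signal as inputs. We have not optimized constants or run experiments. We leave open whether the adaptivity and the sample-size condition in Theorem 4.6 can be removed.

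# Appendix

## A Proofs for Section 4.1

We use compactness in $BV$, the coarea formula, the isoperimetric inequality and De Giorgi's structure theorem, all from [2, Chapter 3].

### A.1 Proof of Theorem 4.1

Let $\pi=\mathbb E[S1\{X\in\cdot\}]$, a finite $\mathbb R^p$-valued measure on $\mathcal X$. If $\pi=-\nabla u$ as stated, then
$$\mathbb E[\mu(\langle X,\theta\rangle)S]=\theta\int\mu'(\langle x,\theta\rangle)u(x)\,dx,\tag{2}$$
so $(X,S)$ is a formula.

Conversely, let $(X,S)$ be an unrestricted formula. The functions $t$, $2t+\cos t$ and $2t+\sin t$ are links. Hence $\hat\pi(\theta)=\int e^{i\langle x,\theta\rangle}d\pi$ is a complex multiple of $\theta$ for every $\theta\neq0$. Thus $\theta_j\hat\pi_l=\theta_l\hat\pi_j$ for all $j,l$, which says that $\pi$ is curl-free.

The mollifications of $\pi$ are therefore gradients $-\nabla u_\varepsilon$, supported in a common ball. The exterior of that ball is connected, so we may take $u_\varepsilon=0$ there. Since $\|\nabla u_\varepsilon\|_1\le\mathbb E\|S\|_F$, a subsequence converges in $L^1$ to some $u\in BV$ with $\pi=-\nabla u$. The identity link in (2) gives $\int u=1$.

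The function $u$ is locally constant off $\mathcal X$ and vanishes on the unbounded component of the complement. So, for almost every $t>0$, the set $\{u>t\}$ is null or is admissible in the definition of $h$. By the coarea formula,
$$(\mathbb E\|S\|_F^2)^{1/2}\ge|\nabla u|(\mathbb R^p)\ge\int_0^\infty\operatorname{Per}\{u>t\}\,dt\ge h\int u_+\ge h .$$

For the reverse inequality, take an admissible $\Omega$. Draw $X$ from the normalized perimeter measure, and let $S$ be the outer unit normal times $\operatorname{Per}(\Omega)/\operatorname{vol}(\Omega)$. This is the formula with $u=1_\Omega/\operatorname{vol}(\Omega)$.

Finally, every admissible $\Omega$ lies in $\operatorname{conv}\mathcal X$ up to a null set. The unit ball contains a cube of side $2/\sqrt p$, so isoperimetry gives $\operatorname{Per}(\Omega)\ge2\sqrt p\operatorname{vol}(\Omega)^{1-1/p}$. The volume bound follows. ∎

### A.2 Proof of Corollary 4.2

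By transposing, assume $d_2=d$. Apply the formula to parameters supported on $r$ given rows. Those rows of $(X,S)$ form an unrestricted formula in $\mathbb R^{r\times d}$. The proof above works in any Euclidean space of dimension at least two, so it supplies a potential $u$ with $\int u=1$.

(a) The projected arm set contains the reduced boundary of a bounded set of positive volume and finite perimeter. It therefore has positive $(rd-1)$-dimensional Hausdorff measure. Projections do not increase dimension.

(b) Suppose that all arms have rank below $r$. If $x\in\mathbb R^{r\times d}$ has rank $r$, the ray $\{tx:t\ge1\}$ avoids the projected arm set. Hence $u=0$ almost everywhere, a contradiction.

(c) Use a single row $(X_i,S_i)$, with potential $u$ on $\mathbb R^d$. Let $V(x)$ be $x$ with each coordinate clipped to $[-\rho,\rho]$, where $\rho=2\|x\|_1/d$. This field is Lipschitz, and
$$\|V(x)\|_2^2\le\rho\|x\|_1=2\|x\|_1^2/d.$$
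Almost everywhere, $\partial_jV_j$ equals $1$ at an unclipped coordinate and $2/d$ at a clipped one. At most $d/2$ coordinates are clipped, so $\operatorname{div}V\ge d/2$. Integrating by parts against $|u|$ gives
$$\mathbb E\big[\|S_i\|_2\|X_i\|_1\big]\ge\int\|x\|_1\,d\big|\nabla|u|\big|\ge\sqrt{d/2}\int|u|\operatorname{div}V\ge(d/2)^{3/2}.$$
Sum over the rows and use $\sum_i\|X_i\|_1\le1$. This gives $\mathbb E\|S\|_F\ge d_1(d/2)^{3/2}$, so $M(S)\ge pd/8$. ∎

## B Proof of Theorem 4.3

We show by induction that $\operatorname{dist}(\widehat\Theta_j,\Theta^\circ)\le2^{-j}$, with failure probability at most $\delta/T_1$ per epoch. The claim holds for $j=0$.

Condition on earlier epochs for which the claim holds, and put $\epsilon=2^{-j}$ and $n=n_j$. Number the samples of the epoch from $1$ to $n$. Write $L_t$ for the value of $L$ before sample $t$, and $\mathbb E_t$ for expectation given the earlier samples. Let
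$$G_t=y_tW_t(\Delta_t),\qquad Y_t=\nu\mathcal L(G_t),\qquad q_t=\sin^2(\Delta_t,\Theta^\circ),\qquad P_t=e^{L_t}/\operatorname{tr}e^{L_t}.$$

**Step 1: a comparator.** Both $\widehat\Theta_j$ and $\Theta^\circ$ have rank at most $r$. Hence $\Theta^\circ=\pm\widehat\Theta_j+\Xi$, where $\|\Xi\|_F\le\epsilon$ and $\|\Xi\|_{\rm nuc}\le R$. The matrix $\frac12\operatorname{diag}(\Xi/R,\pm1)$ has an SVD $\sum_i\tau_iu_iv_i^\top$ with $\sum_i\tau_i\le1$. With $w_i=(u_i,v_i)/\sqrt2$, put
$$P^\circ=\sum_i\tau_iw_iw_i^\top+\Big(1-\sum_i\tau_i\Big)\frac{I}{d_1+d_2+2}.$$
Then $P^\circ\succeq0$, $\operatorname{tr}P^\circ=1$, and $\operatorname{tr}(P^\circ\mathcal L(G))=\langle G,\Theta^\circ\rangle/(2R)$ for every $G$. By (P1) and (P2),
$$\operatorname{tr}(P_tY_t)=0,\qquad\mathbb E_t\operatorname{tr}(P^\circ Y_t)\ge\frac{\nu sq_t}{2R}.\tag{3}$$

**Step 2: the variance.** By (P3), $\mathbb E_t\langle G_t,\Gamma\rangle^2\le\sigma^2M\|\Gamma\|_F^2$. So $\mathbb E_tG_tG_t^\top$ and $\mathbb E_tG_t^\top G_t$ have operator norm at most $\sigma^2Md$.

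The component of $\widehat\Theta_j$ orthogonal to $\Delta_t$ has norm at most $\sqrt{q_t}+\epsilon$. By (P1) and $R^2=2r\epsilon^2$,
$$\mathbb E_t\langle G_t,\widehat\Theta_j\rangle^2/R^2\le\sigma^2M(1+2q_t/R^2).$$
Since $Y_t^2$ is block diagonal,
$$\|\mathbb E_tY_t^2\|_{\rm op}\le\nu^2\sigma^2M\Big(d+\frac{2q_t}{R^2}\Big)\le\nu^2\sigma^2Md+\frac{\nu sq_t}{4R}.\tag{4}$$
The last inequality uses $\nu\le sR/(8\sigma^2M)$.

**Step 3: a supermartingale.** Let $\Phi_t=\log\operatorname{tr}e^{L_t}-\operatorname{tr}(P^\circ L_t)$. Then $\Phi_t\ge0$ and $\Phi_1=\log(d_1+d_2+2)$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ [17] and Jensen's inequality give
$$e^{\Phi_{t+1}-\Phi_t}\le\operatorname{tr}\big(P_te^{\psi(Y_t)}\big)\operatorname{tr}\big(P^\circ e^{-\psi(Y_t)}\big).$$
Take square roots, apply Cauchy–Schwarz, and use (1), (3) and (4):
$$\mathbb E_te^{(\Phi_{t+1}-\Phi_t)/2}\le\exp\Big\{\frac12\Big(\nu^2\sigma^2Md-\frac{\nu sq_t}{4R}\Big)\Big\}.$$
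Since $q_t$ is predictable, Markov's inequality shows that, with probability at least $1-\delta/T_1$,
$$\frac{\nu s}{4R}\sum_tq_t\le\ell+n\nu^2\sigma^2Md .$$
Substituting $\nu$, $R$ and $n$ yields
$$\bar q:=\frac1n\sum_tq_t\le\frac{2^{13}\sigma^2Mdr\ell}{s^2n}+\frac{\epsilon^2}{256}\le\frac{\epsilon^2}{128}.$$

**Step 4: the new estimate.** By the choice of $\bar\Delta$, the average of $\sin^2(\Delta_t,\bar\Delta)$ is at most $\bar q$. The sine is a metric on lines, so $\sin(\bar\Delta,\Theta^\circ)\le2\sqrt{\bar q}$. Hence
$$\operatorname{dist}(\bar\Delta,\Theta^\circ)\le2\sqrt{2\bar q}\le\epsilon/4.$$
Rank-$r$ truncation at most doubles this distance, which completes the induction.

There are at most $T_1$ epochs. If $j^*$ of them are completed, then $T_1<\frac43\,4^{j^*}n_0$, so the final squared error is at most $4n_0/(3T_1)$. Applying (P2) and (P3) with $\Delta\perp\Theta^*$ shows that $s\le\sigma\sqrt M$. The ceiling in $n_0$ therefore costs at most a factor of two. ∎

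## C Proof of Theorem 4.4

For matrices $A,B$, write
$$J(\Delta,\Theta)=\langle A,\Delta\rangle\langle B,\Theta\rangle-\langle B,\Delta\rangle\langle A,\Theta\rangle .$$
As a bilinear form in $(A,B)$, it has coefficient tensor $Q=\Delta\otimes\Theta-\Theta\otimes\Delta$. For unit $\Delta,\Theta$ we have $\|Q\|_F=\sqrt2\sin(\Delta,\Theta)$.

### C.1 Useful Lemmas

**Lemma C.1.** *Suppose that the ellipse $X=X_0+A\cos\phi+B\sin\phi$ lies in $\mathcal X$, and let $\phi$ be uniform. Then*
$$2\,\mathbb E_\phi\big[\mu(\langle X,\Theta\rangle)(\cos\phi,\sin\phi)\big]=\bar\mu\,\big(\langle A,\Theta\rangle,\langle B,\Theta\rangle\big),$$
*where $\bar\mu$ is an average of $\mu'$ over indices attained on the ellipse.*

*Proof.* Apply the divergence theorem to $\xi\mapsto\mu(\langle X_0+\xi_1A+\xi_2B,\Theta\rangle)$ on the unit disc. An affine function has the same range on the disc as on the circle. ∎

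**Lemma C.2.** *Suppose that a random ellipse in $\mathcal X$ satisfies, for all unit $\Delta,\Theta$,*
$$\mathbb E|J(\Delta,\Theta)|\ge\kappa_1\sin(\Delta,\Theta),\qquad\mathbb E\big[\langle A,\Delta\rangle^2+\langle B,\Delta\rangle^2\big]\le\kappa_2 .$$
*Then sampling it at an independent uniform angle gives a probe with $M=2\kappa_2^3/\kappa_1^4$.*

*Proof.* Let $\varrho^2=\langle A,\Delta\rangle^2+\langle B,\Delta\rangle^2$. Define $\phi_0$ by
$$\varrho\,(\cos\phi_0,\sin\phi_0)=(-\langle B,\Delta\rangle,\langle A,\Delta\rangle),$$
with $\phi_0=0$ if $\varrho=0$. The matrix $Z=A\cos\phi_0+B\sin\phi_0$ is orthogonal to $\Delta$, and $\varrho\langle Z,\Theta\rangle=J(\Delta,\Theta)$.

Put $\gamma=\kappa_1^2/\kappa_2$. By Cauchy–Schwarz, $\mathbb E\langle Z,\Theta\rangle^2\ge\gamma\|\Theta\|_F^2\sin^2(\Delta,\Theta)$. Set
$$W(\Delta)=2\gamma^{-1}\cos(\phi-\phi_0)\,Z .$$
Property (P1) is immediate. By Lemma C.1, the left side of (P2) equals $\gamma^{-1}\mathbb E[\bar\mu\langle Z,\Theta\rangle^2]$, which proves (P2). Finally,
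$$\mathbb E\langle W(\Delta),\Gamma\rangle^2=2\gamma^{-2}\mathbb E\langle Z,\Gamma\rangle^2\le2\kappa_2\gamma^{-2}\|\Gamma\|_F^2 .\qquad∎$$

**Lemma C.3.** *If the $x_i$ are independent and $(\lambda_i,\chi)$-spread, every multilinear form $F$ satisfies*
$$\mathbb E|F(x_1,\dots,x_n)|\ge\|F\|_F\prod_i\chi\sqrt{\lambda_i}.$$

*Proof.* For a matrix $N$ with rows $N_l$, Jensen's inequality gives
$$\mathbb E\|Nx_i\|_2\ge\Big(\sum_l(\mathbb E|\langle N_l,x_i\rangle|)^2\Big)^{1/2}\ge\chi\sqrt{\lambda_i}\,\|N\|_F.$$
Apply this to one variable at a time. ∎

### C.2 Surfaces

Let $A=\partial_1\varphi$ and $B=\partial_2\varphi$. For a unit $\Delta$, define on the square
$$w=(-\langle B,\Delta\rangle,\langle A,\Delta\rangle),\qquad Z=w_1A+w_2B,\qquad\rho=\xi_1\xi_2(1-\xi_1)(1-\xi_2).$$
Then $\operatorname{div}w=0$, $\langle Z,\Delta\rangle\equiv0$ and $\langle Z,\Theta\rangle=J(\Delta,\Theta)$.

By hypothesis and compactness, $\int\rho J^2$ has a positive minimum $\gamma$ over orthonormal pairs $(\Delta,\Theta)$. Since $J$ is bilinear and alternating, $\int\rho J^2\ge\gamma\|\Theta\|_F^2\sin^2(\Delta,\Theta)$ in general.

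Draw $\xi$ uniformly from the square, and put
$$X=\varphi(\xi),\qquad W(\Delta)=-\gamma^{-1}(w\cdot\nabla)(\rho Z)(\xi).$$
These weights are orthogonal to $\Delta$ and uniformly bounded, which gives (P1) and (P3). Since $\rho$ vanishes on the boundary, integration by parts gives
$$\mathbb E\big[\mu(\langle X,\Theta\rangle)\langle W(\Delta),\Theta\rangle\big]=\gamma^{-1}\int\rho\,\mu'(\langle\varphi,\Theta\rangle)\,J(\Delta,\Theta)^2\,d\xi .$$
This proves (P2). ∎

### C.3 Convex Sets

Draw four i.i.d. arms, and put
$$X_0=\tfrac14\sum_{i=1}^4X_i,\qquad A=\tfrac14(X_1-X_2),\qquad B=\tfrac14(X_3-X_4).$$
The ellipse consists of convex combinations of these arms. We may take $\kappa_2=\lambda/8$, and Lemma C.3 gives $\kappa_1=\sqrt2\chi^2\lambda/16$. Apply Lemma C.2. ∎

### C.4 Outer Products

Draw $x_1,x_2\in K_1$ and $z_1,z_2\in K_2$ independently, and let $\lambda=\lambda_1\lambda_2$. Put $X_0=0$. With probability one half each, use
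$$(A,B)=\tfrac14\big(x_1(z_1+z_2)^\top,\ x_2(z_1+z_2)^\top\big)\quad\text{or}\quad(A,B)=\tfrac14\big((x_1+x_2)z_1^\top,\ (x_1+x_2)z_2^\top\big).$$
Both ellipses lie in $\mathcal X$, by convexity and symmetry of $K_1$ and $K_2$. We may take $\kappa_2=\lambda/4$.

View $Q$ as the four-linear form $Q(x,z,x',z')=Q(xz^\top,x'z'^\top)$. Let $Q^R$ be its symmetrization in $(z,z')$, and let $Q^L$ be its symmetrization in $(x,x')$. Antisymmetry gives $Q(x',z,x,z')=-Q(x,z',x',z)$, and therefore
$$Q^R+Q^L=Q.\tag{5}$$

For the first ellipse, $16J=f(z_1+z_2)$, where $f(z)=Q(x_1,z,x_2,z)$. By symmetry of $z_2$, polarization and Lemma C.3,
$$16\,\mathbb E|J|\ge\tfrac12\mathbb E|f(z_1+z_2)-f(z_1-z_2)|=2\,\mathbb E|Q^R(x_1,z_1,x_2,z_2)|\ge2\chi^4\lambda\|Q^R\|_F .$$
The second ellipse satisfies the same bound with $Q^L$. Averaging the two bounds and using (5) gives $\mathbb E|J|\ge\chi^4\lambda\|Q\|_F/16$. Thus $\kappa_1=\sqrt2\chi^4\lambda/16$, and Lemma C.2 finishes the proof. ∎

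## D Proof of Theorem 4.6

Write $g_i=\langle B_i,\Theta^*\rangle$. Since $4c_\mu\omega\le2S_f$, the hypothesis ensures $n\ge1$ and $n\asymp T_1/m$.

Given the earlier batches, each of the $6m$ averages has a $C\sigma/\sqrt n$-sub-Gaussian error. With probability at least $1-\delta/2$, all these errors are at most $\tau=C\sigma\sqrt{\ell'/n}$. The hypothesis gives $\tau\le c_\mu^2\omega/(14k_\mu)$.

**The first anchor.** The absolute reward gap of pair $i$ lies in $[4c_\mu|g_i|,\,4k_\mu|g_i|]$. The selected gap is at least $4c_\mu\omega-4\tau\ge2c_\mu\omega$. Hence $|g_j|\ge c_\mu\omega/(2k_\mu)$.

**The second anchor.** By Lemma C.1, the first sweep has means $(\alpha_i,\beta_i)=\bar\mu_i(g_j,g_i)$, with $\bar\mu_i\ge c_\mu$. In particular $|\alpha_i|\ge7\tau$, so
$$\Big|\frac{\hat\beta_i}{\hat\alpha_i}-\frac{g_i}{g_j}\Big|\le\frac{1+|g_i/g_j|}{6}\le\frac{\omega}{3|g_j|}.$$
Therefore $|a|=|g_{j'}|\ge\omega/3$.

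**The last sweep.** Assume $a>0$, since the other case differs only by signs. Now $(\alpha_i,\beta_i)=\bar\mu_i(a,g_i)$. Define
$$H=\frac1m\sum_i\alpha_ib_ib_i^\top,\qquad\widehat H=\frac1m\sum_i\hat\alpha_ib_ib_i^\top,\qquad\zeta_i=\hat\beta_i-\frac{g_i}{a}\hat\alpha_i,\qquad e=\frac1m\sum_i\zeta_ib_i .$$
Then $H\succeq c_\mu a\Sigma$ and $-\tau\Sigma\preceq\widehat H-H\preceq\tau\Sigma$. Hence $\widehat H\succeq c_\mu a\Sigma/2$, and
$$\operatorname{vec}(a\widehat\Theta-\Theta^*)=a\widehat H^{-1}e=aH^{-1}e+a\widehat H^{-1}(H-\widehat H)H^{-1}e.\tag{6}$$

Given the first two batches, the $\zeta_i$ are independent and centered. They are $C\sigma/\sqrt n$-sub-Gaussian because $|g_i/a|\le3$. The first term of (6) is the vectorization of $\sum_i\zeta_iN_i$, where $\operatorname{vec}(N_i)=aH^{-1}b_i/m$. Moreover,
$$\Gamma:=\sum_i\operatorname{vec}(N_i)\operatorname{vec}(N_i)^\top=\frac{a^2}{m}H^{-1}\Sigma H^{-1}\preceq\frac{\Sigma^{-1}}{mc_\mu^2}.$$
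For independent centered $\varsigma$-sub-Gaussian coefficients, the matrix Laplace transform bound [20] gives
$$\mathbb P\Big(\Big\|\sum_i\zeta_iN_i\Big\|_{\rm op}\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2}{2\varsigma^2\mathsf w(\Gamma)}\Big).$$
This yields the first term of the theorem with probability at least $1-\delta/2$.

For the remainder, $\|\Sigma^{-1/2}e\|_2\le(\frac1m\sum_i\zeta_i^2)^{1/2}\le4\tau$. The second term of (6) therefore has Euclidean norm at most
$$\frac{a}{\sqrt{\lambda_{\min}(\Sigma)}}\cdot\frac{2}{c_\mu a}\cdot\tau\cdot\frac{4\tau}{c_\mu a}\le\frac{24\,\tau^2}{c_\mu^2\,\omega\sqrt{\lambda_{\min}(\Sigma)}}.$$
Substituting $\tau$ completes the proof. ∎

## E Proof of Proposition 4.5

Assume $d_1=d$. Some $r$ columns have total second moment at most $r/d_2$ under the design. They contain $q=rd$ entries. Let
$$\epsilon^2=\min\Big\{\frac{\sigma_0^2p}{8T_1},\frac1{2q}\Big\}.$$
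Set one of these entries to $\sqrt{1-(q-1)\epsilon^2}$, set the other $q-1$ to $\pm\epsilon$, and set all remaining entries to zero.

These parameters are unit matrices of rank at most $r$. Their pairwise inner products are nonnegative, so $\operatorname{dist}$ agrees with the Frobenius distance on them. Rounding an estimator to the nearest of them in $\operatorname{dist}$ at most doubles its error.

Flipping the sign of entry $(i,j)$ changes the law of the data by Kullback–Leibler divergence $2T_1\epsilon^2\mathbb EX_{ij}^2/\sigma_0^2$. The average over the $q-1$ free entries is at most $4T_1\epsilon^2/(\sigma_0^2p)\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

Assouad's argument [18] now forces at least $(q-1)/4$ sign errors in expectation, for some parameter. The risk is therefore at least $cq\epsilon^2$. ∎
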